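# Capacitated Location Routing Problems on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study location routing on trees when routes are capacitated and the number of depots is part of the input. Customers lie on vertices or edges, exactly $p$ facilities are opened, and each facility has a set-up cost, a fleet size and a capacity. The workload of a route, defined as its travel time plus the demand it serves, is limited by a common bound $Q$. For every fixed $\varepsilon>0$ and every feasible instance, we compute in polynomial time a solution that costs no more than the optimum, respects $p$ and all fleet sizes, and has workloads at most $(1+\varepsilon)Q$. A facility of capacity $b$ receives at most $(1+\varepsilon)b+\varepsilon Q$. It follows that min-max routing of identical vehicles on trees has a polynomial time approximation scheme for any number of depots, whether given or to be located. For a bound on the number of vertex customers per route, with unlimited fleets and facility capacities, we give an approximation scheme that violates no constraint. With strict fleet sizes or strict facility capacities, no such scheme exists even on stars, unless P = NP.

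## 1 Introduction

A location routing problem (LRP) asks for depots and for the routes that leave them. Most models used in distribution limit what one vehicle can do, through its load or its working time, and many also limit what one depot can do. On general networks, constant approximation factors are known for several of these models. Harks, König and Matuschke [9] obtained 4.38 for capacitated vehicles and uncapacitated depots, which was lowered to 4.169 in [19]. A prescribed number of depots is treated in [8], and capacitated depots in [4, 18].

Aráoz, Fernández and Rueda [1] examined what is gained when the network is a tree. They studied the uncapacitated LRP with $p$ facilities, set-up costs, and demand on vertices and edges. They left capacity constraints as an open direction, beginning with a bound on the number of vertices in each route. Such constraints make the problem NP-hard even for one given depot [12].

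Approximation schemes for routing on trees are known when there are few depots. For one depot, Becker and Paul [3] reach the optimal cost with capacities enlarged by a factor $1+\varepsilon$. They also give a polynomial time approximation scheme (PTAS) for minimizing the longest route, and they extend their framework to a constant number of given depots. Mathieu and Zhou [14], improving on the quasi-polynomial scheme of [10], give a PTAS for one depot, unit demands and a strict capacity. To our knowledge, no scheme was known for any of these problems when the number of depots is part of the input. For locating $p$ salesmen on a tree so as to minimize the longest route, the best ratio we know for variable $p$ is $2-2/(p+1)$ [2, 15]. Nematollahi and Vaz [16] allow any number of facilities in a cable installation problem on trees. There, demand may be regrouped at every vertex, so no route has to be followed from one edge to the next.

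This paper removes the restriction on the number of depots and includes the decision of where to place them. In the first part we consider a general model, with set-up costs, vehicle costs, fleet sizes, facility capacities, and unsplittable demands on vertices and edges. Each route is subject to one workload limit, which can represent load or duration. We find a solution of cost at most the optimum, while relaxing only the workload limit and the facility capacities, by arbitrarily small amounts (Theorem 1). This gives a PTAS for min-max routing with any number of given depots, and for the min-max location problem above (Corollary 1).

In the second part we consider the cardinality constraint proposed in [1], for customers at vertices and facilities that may dispatch any number of routes. We give a PTAS that observes the constraint exactly (Theorem 2). If fleets or facility capacities are also strictly limited, a PTAS does not exist unless P = NP (Proposition 1).

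Both algorithms run the same recursion, whose state lists the partial workloads of the routes on an edge. The work lies in proving that polynomially many states suffice. For Theorem 1, we rearrange a solution without adding a route to any edge, until the partial workloads that cannot be rounded coarsely are nested. We then round each of these to its own precision. Nesting makes the precisions telescope, so that $O(\log n)$ bits describe them all. Redistributing small pieces of routes, and rounding travel times in advance, are ideas from [3]. For Theorem 2, we adapt three ideas from [14]: separating distance scales, reducing the height, and rounding loads by rank. The last goes back to [6, 10].

Section 2 defines the problem and collects some basic facts. Section 3 presents the recursion. Section 4.1 treats the general model and Section 4.2 the strict cardinality constraint. Section 5 concludes, and the Appendix contains the hardness proof.

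## 2 Preliminaries

Trees are rooted, with the root regarded as the highest point. We use the following terms.

- An *element* is a vertex or an edge. An element is *above* another if it lies on the path from the latter to the root.
- The *depth* of a vertex is the number of edges above it.
- The *top* of a subtree is its highest vertex. Its *leaves* are the vertices that have no child in the subtree.
- A family of subtrees is in *top order* if it is listed by nondecreasing depth of the tops, with ties broken in a fixed way.

### 2.1 The Capacitated Location-Routing Problem on a tree

Let $T=(V,E)$ be a tree. Each edge $e$ has a cost $c_e$ and a time $t_e$, both for traversing it once in each direction. Each customer has a demand and lies at a vertex or on an edge, with at most one customer per edge. Each potential facility $i\in L$ lies at a vertex, and several may share a vertex. It has a set-up cost $f_i$, a cost $g_i$ per route, a fleet size $m_i$ and a capacity $b_i$. We are also given an integer $p$ and a bound $Q>0$. All data are nonnegative rationals, except that $m_i$ and $b_i$ may be infinite.

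A *route* $r$ consists of a facility $i$, a subtree containing $i$, and a set of customers in that subtree, which it serves. Its cost is $g_i$ plus the cost of its edges. Its *workload* $w(r)$ is the time of its edges plus the demand that it serves.

A *solution* consists of $p$ open facilities and a collection of routes from them, at most $m_i$ from facility $i$, that serve every customer exactly once. An open facility may be left unused. The cost of a solution is the sum of its set-up costs and route costs. A solution is *feasible* if every route has workload at most $Q$ and the routes of each facility $i$ have total workload at most $b_i$.

**Definition 1** The *Capacitated Location-Routing Problem* (CLRP) on $T$ asks for a feasible solution of least cost. This cost is denoted by OPT.

### 2.2 Properties and particular cases

When $t=0$, the bounds $Q$ and $b_i$ are the usual vehicle and depot capacities. When demands represent service times, $Q$ limits the duration of a route. The *cardinality case* has $t=0$, an integer $Q$, and only vertex customers, all of unit demand. Already in this case, two strict limits rule out an approximation scheme.

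**Proposition 1** *Unless P = NP, the cardinality case has no PTAS on stars. This holds with one facility of finite fleet size and infinite capacity. It also holds with infinite fleets and $b_i=Q$ for all $i$.*

The proof is in the Appendix. A similar result for a related network design problem appears in [11].

We put instances in a normal form. Root $T$ at any vertex. Move each facility $i$ to the lower end of a new leaf edge $e_i$, with cost $g_i$ and time zero. Put each vertex customer on a new leaf edge with cost and time zero. Split vertices, using edges of cost and time zero, until each has at most two children. Finally, add a new root above the old one, joined to it by an edge $e_0$ that no route uses.

Let $n$ be the resulting number of edges. It is linear in the original number of vertices, customers and facilities. Every customer now lies on an edge $e$, and we write $d_e$ for its demand. A route is a subtree containing exactly one facility edge, together with the customers it serves. The cost of a solution is its set-up cost plus its *routing cost* $\sum_e c_ex_e$, where $x_e$ is the number of routes containing $e$.

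We use two facts repeatedly. The first is the rounding theorem of Lenstra, Shmoys and Tardos [13]; see also [3, Lemma 1].

**Lemma 1** *Suppose that objects of weight at most $M$ are fractionally assigned to receivers. Each object can be given entirely to a receiver that held a positive fraction of it, so that the weight of every receiver increases by at most $M$.*

**Lemma 2** *Suppose that the subtree $A$ precedes the subtree $B$ in top order, and both contain an element $x$. Then $A$ contains every element of $B$ above $x$.*

**Proof:** Both tops lie on the path from $x$ to the root, and the top of $A$ is at least as high as that of $B$. ∎

## 3 A recursion over edge profiles

For an edge $e$ of a route $r$, let $w_r(e)=t_e+d_e$ if $r$ serves a customer on $e$, and $w_r(e)=t_e$ otherwise. Fix a number $U$. A *labelling* of $r$ assigns numbers $y_r(e)\ge0$ to its edges so that

$$y_r(e)\ \ge\ w_r(e)+\sum_{e'\in r,\ e'\text{ a child edge of }e}y_r(e')\qquad(e\in r),\tag{1}$$

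$$\sum_{e\in r,\ e\text{ incident to the top of }r}y_r(e)\ \le\ U.\tag{2}$$

If $r$ belongs to facility $i$, these inequalities imply $w(r)\le U-y_r(e_i)$. Given bounds $b'_i$, a *labelled solution* is a solution with a labelling of each route such that

$$\sum_{r\text{ from }i}\bigl(U-y_r(e_i)\bigr)\ \le\ b'_i\qquad(i\in L).\tag{3}$$

In a labelled solution, each route has workload at most $U$ and facility $i$ receives at most $b'_i$.

The *profile* of an edge $e$ is a multiset with one entry $(y_r(e),\varphi)$ for each route $r$ containing $e$. The *flag* $\varphi$ is 1 if the facility edge of $r$ is at or below $e$, and 0 otherwise.

**Proposition 2** *Let $\mathcal P$ be an explicit list of profiles that is closed under deleting entries. A cheapest labelled solution with all its profiles in $\mathcal P$, if one exists, can be found in time polynomial in the lengths of the input and of $\mathcal P$.*

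**Proof:** Let $Z(e,P,q)$ be the least cost of a partial labelled solution on $e$ and the edges below it, with profile $P$ on $e$ and $q$ open facilities.

For a facility edge, $Z(e_i,\emptyset,0)=0$. Also, $Z(e_i,P,1)=f_i+g_i|P|$ when $|P|\le m_i$, all flags are 1, and (3) holds. All other values are infinite.

Let $e$ be any other edge, with child edges $e'$ and $e''$. A missing child allows only the empty profile, with no facility and no cost. Call profiles $P,P',P''$ *compatible* if their entries can be partitioned into sets, each with at most one entry from each profile, as follows.

- In a set with an entry $(y,\varphi)$ of $P$, the other flags sum to $\varphi$, and $y$ is at least $t_e$ plus the other labels. If $e$ has a customer, one designated set of this kind satisfies the inequality with $t_e+d_e$ in place of $t_e$.
- In a set without an entry of $P$, the flags sum to 1 and the labels sum to at most $U$.

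These sets describe exactly how labelled routes can meet at the lower end of $e$. A set of the second kind is a route whose top is that vertex. Hence

$$Z(e,P,q)=c_e|P|+\min\bigl\{Z(e',P',q')+Z(e'',P'',q'')\bigr\},$$

where the minimum is over compatible profiles and $q'+q''=q$. The answer is $Z(e_0,\emptyset,p)$.

To test compatibility, remove one set at a time. An intermediate state consists of three members of $\mathcal P$ and one bit, which records whether the designated set has been removed. Thus the test takes polynomial time. ∎

## 4 Solution algorithms

We now specify two lists $\mathcal P$ of polynomial size. In each case we transform an optimal solution into a labelled solution whose profiles are on the list. The transformations are used only in the analysis.

### 4.1 Location/routing with a small overload

**Theorem 1** *Let $0<\varepsilon\le1$. Given a feasible CLRP instance on a tree, one can find a solution of cost at most OPT in which every route has workload at most $(1+\varepsilon)Q$, and the routes of each facility $i$ have total workload at most $(1+\varepsilon)b_i+\varepsilon Q$. The solution opens exactly $p$ facilities and respects all fleet sizes. The running time is $n^{O(1/\varepsilon^5)}$ times a polynomial in the input length.*

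Scale times, demands and capacities so that $Q=1$. Let $\delta$ be the largest power of $1/2$ not exceeding $\varepsilon/36$, and put

$$\ell=4/\delta^2,\qquad \gamma=\delta/\ell,\qquad \mu=\delta\gamma,\qquad \eta=\delta\mu/4.$$

Let $u$ be the largest power of $1/2$ not exceeding $\eta/n$. The *precision* $\pi(z)$ of a multiple $z$ of $u$ is the least integer $k\ge0$ such that $z$ is a multiple of $\eta2^{-k}$. Note that $\pi(z+z')\le\pi(z)+\pi(z')$.

**Definition 2** A profile is *simple* if it has at most $n$ entries, its labels are multiples of $u$ in $[0,2]$, and the following holds for some multiple $a$ of $u$ in $[0,\eta)$. After at most one entry is deleted, the remaining labels satisfy

$$\sum_y\pi(y+a)\le\log_2n.$$

**Lemma 3** *The simple profiles are closed under deleting entries, and can be listed in time $n^{O(1/\eta)}$.*

**Proof:** Closure is immediate. There are $O(n/\eta)$ choices for each of $a$ and the exceptional entry. Fix them. Since $y+a<3$, there are at most $6\cdot2^k/\eta$ possible entries with $\pi(y+a)=k$.

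The entries with $k=0$ are described by their multiplicities, for which there are at most $(n+1)^{6/\eta}$ choices. Write the other entries in a sequence. If their precisions sum to $s$, there are at most $2^s$ choices for the sequence of precisions, and then at most $(12/\eta)^s$ choices for the entries. Summing over $s\le\log_2n$ gives $n^{O(\log(1/\eta))}$. ∎

**Algorithm 1**

0. Round every time up to a multiple of $u$, and every demand up to a positive multiple of $u$.
1. Let $\mathcal P$ be the list of simple profiles.
2. Apply Proposition 2 with $U=1+17\delta$ and $b'_i=(1+\varepsilon)b_i+\varepsilon$.

Any solution returned has the workloads claimed in Theorem 1, and Lemma 3 gives the running time. It remains to construct a labelled solution with simple profiles and cost at most OPT.

Fix an optimal solution with as few routes as possible, and let $w^*(r)$ be its workloads before rounding. Every route serves a customer, so there are at most $n$ routes. Two routes of one facility with workloads at most $1/2$ could be merged. Therefore facility $i$ has at most $2b_i+1$ routes.

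From now on we use the rounded data. Rounding adds at most $2nu\le\delta$ to a workload. The three stages below add at most $16\delta$ more, so the weight carried by a route always remains below 2.

#### 4.1.1 Trunks and items

A *packet* is a subtree with exactly one edge incident to its top and no facility edge, together with a set of customers on its edges. It is *located* at its top, and its weight is its time plus its demand. An *item* is either a packet with at least one customer, or a single customer, located at its edge and weighted by its demand. Every item has positive weight.

An *arrangement* gives each route a subtree, called its *trunk*, and a set of items located on the trunk. The trunk contains the facility edge of the route and no other facility edge. Every customer belongs to exactly one item, and all packets are pairwise edge-disjoint. The *weight* of a route is the time of its trunk plus the weights of its items.

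An arrangement defines a solution, in which each route consists of its trunk and its packets. Moving an item to another trunk through its location does not change the number of trunks and packets on any edge.

**Lemma 4** *There is an arrangement in which each trunk has at most $\ell$ leaves and route $r$ has weight at most $w^*(r)+6\delta$. The number of trunks and packets containing any edge is at most the number of routes containing it in the optimal solution.*

**Proof:** Put an edge $e$ of $r$ in the trunk if the part of $r$ at or below $e$ contains the facility edge or has workload greater than $\delta^2$. This trunk contains the top of $r$ and has at most $2/\delta^2+1$ leaves. The customers that $r$ serves on it become single items.

The rest of $r$ divides into *twigs*. Each consists of an edge hanging from the trunk and all of $r$ below that edge, and has workload at most $\delta^2$. List the twigs of all routes in top order. Let $F$ be the set of edges that lie in some twig.

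*Forming packets.* Process the edges of $F$ from the bottom upward. At an edge $e$, form a packet from $e$ and the packets still open at its child edges. Include the customer on $e$ if it is served in a twig. Close the packet if its weight is at least $\delta$ or the parent edge of $e$ is not in $F$. Otherwise leave it open. The closed packets partition $F$, and each weighs at most $2\delta+\delta^2\le3\delta$. Discard those of weight zero.

*Assigning packets.* Consider a packet $X$. Credit the time of each of its edges to the first twig containing that edge. Credit each of its demands to the twig in which it is served. These credits sum to the weight of $X$.

Let $e^+$ be the edge immediately above $X$. If $e^+\in F$, cancel the credit in $X$ of the first twig containing $e^+$. In that case $X$ weighs at least $\delta$, so at most a fraction $\delta$ of its credit is cancelled.

Assign each packet fractionally to routes, in proportion to the remaining credits of their twigs, and apply Lemma 1. If $C_r$ is the total credit of the twigs of $r$ before cancellation, then $r$ receives packets of total weight at most $C_r/(1-\delta)+3\delta$.

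*Connecting packets.* Suppose that $r$ receives $X$. Some twig $h$ of $r$ has positive uncancelled credit in $X$, and so shares an edge with $X$. The top $v$ of $h$ lies on the trunk of $r$. There are two cases.

(a) The vertex $v$ belongs to $X$. Transfer the path from $v$ to the top of $X$ out of the packet and into the trunk. The customers of $X$ on this path become single items. The rest of $X$ divides into packets located on the path. The trunk gains no leaf.

(b) The vertex $v$ does not belong to $X$. Then $h$ contains the path from the top of $X$ up to $v$, which begins with $e^+$. Add this path to the trunk, which gains at most one leaf. Since the credit of $h$ was not cancelled, an earlier twig contains $e^+$. By Lemma 2, that twig contains the whole path. Thus $h$ is not the first twig on any added edge.

Discard the packets without customers. In case (b) the packet weighs at least $\delta$, so this case occurs at most $2/\delta$ times per route. Each trunk therefore has at most $2/\delta^2+1+2/\delta\le\ell$ leaves.

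The time added to $r$ in case (b) was part of its original workload and was not included in $C_r$. Case (a) does not increase its weight. Hence the weight of $r$ exceeds its rounded workload by at most $\delta C_r/(1-\delta)+3\delta\le5\delta$.

Finally, suppose that an edge was in $k\ge1$ twigs. At most $k-1$ trunks acquire it in case (b). It is used at most once more, either by its packet or by the trunk that took it in case (a). ∎

#### 4.1.2 Nested blocks

The trunks and items are now fixed, and only the assignment of items changes. An item is *small* if its weight is at most $\mu$, and *large* otherwise. Large items stay where they are.

A *strand* of a route is the path from a leaf of its trunk to the top of that trunk. Each route has at most $\ell$ strands. Give each small item to a strand of its route that contains its location.

List all strands in top order. The *segment* of a strand is the set of elements for which it is the first strand containing them. By Lemma 2, a segment is a lower portion of its strand, possibly empty. The segments partition the elements that lie on trunks.

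Within each segment, number the small items consecutively from the bottom upward, breaking ties arbitrarily. A *block* is a nonempty set consisting of all small items that one strand holds in one segment.

**Lemma 5** *The small items can be reassigned, increasing the weight of each route by at most $10\delta$, so that:*

*(i) each route has at most $4/\gamma$ blocks;*

*(ii) the blocks of each segment can be ordered so that no block has an item between the first and last items of an earlier block.*

**Proof:** We first obtain (i). In each segment $I$, consider the small items whose strands have their tops outside $I$. Such a strand contains all of $I$ above the item in question. Divide these items, in order, into batches $B_1,\dots,B_k$ of weight at most $\gamma+\mu$, all but the last of weight at least $\gamma$.

Give $B_1$ and $B_k$ to the strand whose segment is $I$. For $1<j<k$, assign $B_j$ fractionally to the strands, in proportion to the weights they held in $B_{j-1}$. Each of these strands contains the locations of all items in $B_j$. Moreover, $B_j$ weighs at most $1+\delta$ times as much as $B_{j-1}$.

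Apply Lemma 1 once, to the middle batches of all segments together, with strands as receivers. A strand gains at most a fraction $\delta$ of the weight it held, plus $\gamma+\mu$ from Lemma 1, plus the two batches from its own segment. A route therefore gains at most

$$2\delta+3\ell(\gamma+\mu)\le6\delta.$$

A strand now holds small items only in its own segment, in the segment containing its top, and in segments where it received a middle batch. Hence a route has at most $2\ell+2/\gamma\le4/\gamma$ blocks.

For (ii), fix a segment. The *window* of a block is the interval of numbers from its first item to its last, and its *quota* is its weight. Keep windows and quotas fixed. Every item in a window is located on the corresponding strand.

We refill the blocks by nondecreasing upper end of their windows. Throughout, the items not yet taken can be fractionally assigned to the blocks not yet processed, within their windows and quotas. This is true initially.

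Let $A$ be the next block. Among all such fractional assignments, choose one minimizing $\sum_j j\,a_j$, where $a_j$ is the weight of item $j$ assigned to $A$. Suppose that $a_k>0$, and that another block $B$ holds part of an item $j<k$ in the window of $A$. The window of $B$ contains $j$ and ends no earlier than that of $A$, so it contains $k$. Exchanging equal small weights of $j$ and $k$ would lower the sum, a contradiction.

Thus $A$ holds an initial portion of the remaining items in its window, and only the last of them can be held fractionally. Let $A$ take all these items entirely. It exceeds its quota by at most $\mu$, and no remaining item lies between its first and last items. The fractional assignment of the other items is still valid.

At the end every item has been taken, and (ii) holds for the blocks that are nonempty. Each route has gained at most $(4/\gamma)\mu=4\delta$ more. ∎

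#### 4.1.3 Labels of variable precision

Consider a block with items numbered $k_1<\dots<k_h$. Put

$$\pi_j=\left\lfloor\log_2\frac{k_h-k_1}{k_{j+1}-k_j}\right\rfloor\quad(1\le j<h),\qquad \pi_h=0.$$

Define a *counter* for the block, starting from $z_0=0$. Obtain $z_j$ by adding the weight of item $k_j$ to $z_{j-1}$ and rounding up to a multiple of $\eta2^{-\pi_j}$. All counter values are multiples of $u$. The total rounding error in the block is at most

$$\eta+2\eta\sum_{j<h}\frac{k_{j+1}-k_j}{k_h-k_1}\le3\eta.\tag{4}$$

The items of the block located at or below an edge $e$ are its first $j$ items, for some $j$. The counter at $e$ is then $z_j$. We say that $e$ *splits* the block if $0<j<h$.

**Lemma 6** *For every edge $e$, the precisions of the counters of all blocks at $e$ sum to at most $\log_2n$.*

**Proof:** A block that is not split contributes zero. All split blocks lie in the segment containing $e$. List them as $A_1,\dots,A_k$ in the order of Lemma 5(ii).

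Let $S_j$ be the difference between the last and first item numbers of $A_j$. Let $G_j$ be the difference between the numbers of its two consecutive items that $e$ separates. The block $A_{j+1}$ has no item between the first and last items of $A_j$, and $e$ splits both blocks. Hence $S_j\le G_{j+1}$. The precisions therefore sum to at most

$$\sum_{j=1}^k\log_2\frac{S_j}{G_j}\ \le\ \log_2\frac{S_k}{G_1}\ \le\ \log_2n,$$

because there are at most $n$ items. ∎

**Proof of Theorem 1:** Take the solution defined by the arrangement after Lemma 5. It has the same open facilities as the optimal solution, the same number of routes at each facility, and no more routes on any edge. Its cost is thus at most OPT. Route $r$ has weight at most $w^*(r)+16\delta$. We now label it.

Write $\lceil\cdot\rceil_\eta$ and $\lfloor\cdot\rfloor_\eta$ for rounding to multiples of $\eta$. Let $\tau(v)$ be the time of the path from the root to $v$. A *fork* is a vertex with two children in the trunk of $r$. For a trunk edge $e$ with upper end $v_e$, put

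$$\theta_r(e)=\sum_{\text{trunk leaves }v\text{ below }e}\lceil\tau(v)\rceil_\eta\ -\sum_{\text{forks }v\text{ below }e}\lfloor\tau(v)\rfloor_\eta\ -\ \tau(v_e).$$

Without the roundings, this is the time of the trunk at or below $e$. Whether the lower end of $e$ has zero, one or two trunk children, $\theta_r(e)$ is at least $t_e$ plus the values of $\theta_r$ on the child edges in the trunk. The roundings add at most $2\ell\eta$ over the entire trunk.

For a trunk edge $e$, let $y'_r(e)$ be the sum of:

- $\theta_r(e)$;
- the weights of the large items of $r$ at or below $e$, each rounded up to a multiple of $\eta$;
- the counters at $e$ of the blocks of $r$;
- the reserve $a_r=\lfloor1-w^*(r)\rfloor_\eta$, if the facility edge of $r$ is at or below $e$.

Put $y'_r(e)=0$ outside the trunk. If $e$ lies in a packet of $r$, let $y''_r(e)$ be the weight of the part of that packet at or below $e$. Otherwise put $y''_r(e)=0$. Set $y_r=y'_r+y''_r$.

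On a trunk edge $e$, the value $y'_r(e)$ exceeds the sum of $y'_r$ on the child edges by at least $t_e$ plus the weights of the items of $r$ located at $e$ or at its lower end. In particular, it covers the packets of $r$ hanging from that end. Within a packet, $y''_r$ adds up times and demands exactly. Together these facts give (1).

A route has at most $2/\mu$ large items and $4/\gamma$ blocks. By (4), its total rounding error is at most

$$\eta\,(2\ell+2/\mu+12/\gamma)\le4\eta/\mu=\delta.$$

The left side of (2) is therefore at most $a_r+w^*(r)+17\delta\le U$.

Since $y_r(e_i)\ge a_r$, we have $U-y_r(e_i)\le w^*(r)+18\delta$. The left side of (3) is therefore at most $b_i+18\delta(2b_i+1)\le b'_i$.

Finally, fix an edge $e$. At most one route has $e$ in a packet, and we delete its entry. For every other route on $e$, the number $y_r(e)+\tau(v_e)$ is a multiple of $\eta$ plus the counters of its blocks. By Lemma 6, the profile is simple, with $a=\tau(v_e)\bmod\eta$. ∎

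#### 4.1.4 Min-max location/routing

In the *min-max problem* there is no bound $Q$ and there are no facility capacities. We seek a solution whose largest workload is as small as possible, subject to a budget on its cost. The budget may be infinite.

**Corollary 1** *The min-max problem on trees has a PTAS that respects $p$, the fleet sizes and the budget exactly.*

**Proof:** If all times and demands vanish, apply Theorem 1 with any $Q$. Otherwise let $w_0$ be the least positive time or demand, and let $w_1$ be the sum of all times and demands. Apply Theorem 1 with $Q=(w_0/3)(1+\varepsilon)^k$ for $k=0,1,\dots$, up to the first value that is at least $w_1$. Keep the best returned solution that meets the budget. The number of trials is polynomial.

If the optimum is zero, the first trial returns workloads below $w_0$, which must be zero. Otherwise the optimum lies in $[w_0,w_1]$, and some trial has $Q$ between the optimum and $1+\varepsilon$ times the optimum. The ratio is at most $(1+\varepsilon)^2$. ∎

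Taking $p=|L|$ gives minimum makespan routing with any number of given depots. Placing $p$ potential facilities with $m_i=1$ at every vertex gives the min-max subtree cover problem of [2, 15].

### 4.2 The case with strict cardinality constraints

**Theorem 2** *Consider the cardinality case of the CLRP on trees, with $m_i=b_i=\infty$ for all $i$. For every fixed $\varepsilon>0$, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in polynomial time. The values of $p$ and $Q$ and all costs are part of the input.*

We may assume that $Q\le n$. The theorem follows from the next statement.

**Proposition 3** *Let $K\ge2$ be an integer and $\delta=1/K$. There is a constant $\kappa$, depending only on $K$, with the following property. Under the assumptions of Theorem 2, every feasible solution can be replaced by a labelled solution with $U=Q$ and $b'_i=\infty$ that has:*

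- *the same open facilities and at most $n$ routes;*
- *routing cost larger by a factor of at most $(1+2\delta)(1+16\delta)$;*
- *integer labels, taking at most $\kappa$ distinct values on each edge.*

Indeed, there are only $n^{O(\kappa)}$ profiles with at most $n$ entries and at most $\kappa$ distinct labels from $\{0,\dots,Q\}$. They are closed under deleting entries, so Proposition 2 applies. Choosing $K$ large enough proves Theorem 2.

To prove Proposition 3 we may assume that all edge costs are positive. The general case follows by adding to every cost a number that tends to zero, since there are only finitely many labelled solutions of the stated kind. We may also assume that the given routes are minimal subtrees. Then the edge of a customer is used only by the route serving it.

We regard each edge $e$ as an interval of length $c_e$, and identify each customer with the lower end of its edge. For a point $x$ of $T$, let $\rho(x)$ be the distance to the nearest open facility. Put $\Gamma=\exp(1/\delta)$.

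#### 4.2.1 Zones

A finite set of *cut points*, interior to edges, divides $T$ into closed subtrees called *zones*. It divides each route into *pieces*. We keep only the pieces in which the route serves a customer. If a piece does not contain the facility of its route, its *access point* is the cut point through which it is reached from that facility.

**Lemma 7** *The cut points can be chosen so that:*

*(i) each zone containing a customer has a scale $s>0$ such that $s\le\rho\le\Gamma s$ on the zone, and every point of the zone is within distance $\Gamma s/\delta$ of its top;*

*(ii) the lengths of the pieces and the values of $\rho$ at their access points sum to at most $1+2\delta$ times the routing cost.*

**Proof:** Let $\rho_0>0$ be the least value of $\rho$ at a customer. Choose $\xi$ and $\xi'$ independently and uniformly in $[0,1)$. First cut at all points where $\rho=\Gamma^{k+\xi}\ge\rho_0/\Gamma$ for some integer $k$. Every resulting part that contains a customer satisfies $s\le\rho\le\Gamma s$ for one of these thresholds $s$. Cut each such part again at the points whose distance from the root is in $(\xi'+\mathbb Z)\Gamma s/\delta$. Almost surely no cut point is a vertex, and (i) holds. In particular, every piece we keep has an access point.

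Along an edge, $\rho$ is piecewise linear with slopes $\pm1$. The expected number of thresholds in an interval $[\rho,\rho+d\rho]$ is at most $d\rho/(\rho\ln\Gamma)$. So the expected sum of $\rho$ over the first cuts is at most $\delta$ per unit of length. The second cuts have density $\delta/(\Gamma s)$ and occur where $\rho\le\Gamma s$, so they satisfy the same bound. Different pieces of one route have different access points. Thus (ii) holds in expectation, and hence for some choice of the cuts. ∎

Fix a zone of scale $s$. Suppose that it has $N$ pieces, of total length $\Lambda$. Let $W$ be $\Lambda$ plus the sum of $\rho$ over their access points, so that

$$W\ge\Lambda+Ns.\tag{5}$$

We will serve the customers of this zone at cost at most $(1+16\delta)W$. The access points of different pieces are treated as different objects, even if they coincide.

#### 4.2.2 Groups

A *group* is a nonempty set of customers and access points. Its *span* is the smallest subtree containing it, possibly a single point, and its top is the top of its span.

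A *plan* consists of a subtree of the zone, called its *core*, and a set of groups whose tops lie on the core. These groups contain at most $Q$ customers and exactly one access point $a$ in total. The cost of the plan is $\rho(a)$ plus the lengths of its core and of its spans.

**Lemma 8** *The customers of the zone can be partitioned among plans of total cost at most $(1+4\delta)W$, with $G\le2W/(\delta s)$ groups in all. Apart from finitely many points, each point of the zone lies in at most $2K+4$ spans.*

**Proof:** Subdivide the zone so that its edges have length at most $\delta s$, and list the pieces in top order. A piece is *early* on an edge if it is among the first $K$ pieces containing that edge. By Lemma 2, it is then early on all its edges below.

Let the core of a piece consist of its top and the edges on which it is not early. This is a subtree. The rest of the piece divides into twigs, each consisting of an edge hanging from the core and everything in the piece below it. Every edge lies in at most $K$ twigs. Every customer lies in a twig, because the edge next to it belongs to only one piece.

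Call an edge *busy* if more than $K$ pieces contain it. All core edges are busy, and the busy edges have total length at most $\delta\Lambda$.

Call a twig *special* if it is longer than $\delta s$, or if it contains the access point of its piece and that point is not on the core. Each special twig gives one group, if nonempty, consisting of its customers and, in the second case, the access point. Extend the core within the twig down to the top of this group. The extension and the span together are no longer than the twig. An access point on a core forms a group by itself.

*Bundles.* Consider the forest consisting of all vertices of the zone and the busy edges. At most $N$ of its components contain a core. In each of these, take a closed walk that traverses every edge twice. List the traversals in order, and insert each nonspecial twig with its top in the component at one visit of that top.

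Every entry of this list has length at most $\delta s$. Divide the list into consecutive *bundles* of total length at most $2\delta s$, all but the last of total length at least $\delta s$. A bundle consists of a walk, possibly a single vertex, and twigs hanging from it. Its top lies on the walk.

Form a bipartite graph of pieces and bundles. Join a piece to a bundle if the bundle has a twig of that piece with a customer, and weight this edge by the number of such customers. While there is a cycle, alternately add and subtract the same integer along it until some weight vanishes, as in split delivery routing [5]. This leaves a forest and preserves the total weight at every piece and every bundle.

List the customers of each bundle in a depth-first order of $T$. Divide them into consecutive groups whose sizes are the remaining weights, and give these groups to the corresponding pieces. Each piece keeps its number of customers. Since the graph is a forest, there are at most $N$ groups beyond one for each bundle that has customers.

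*Cost.* Suppose that a piece receives a group from a bundle $X$. Its core meets the walk of $X$. Extend the core along this walk to the top of $X$, and then down within $X$ to the top of the group. The two extensions and the span have total length at most the length of $X$ plus the length of its walk. This is at most $4\delta s$.

All walks together have length at most $2\delta\Lambda$. Charge one group of each bundle to that bundle, and charge $4\delta s$ for each further group. The cores and spans then have total length at most $\Lambda+4\delta\Lambda+4\delta sN$. By (5), the plans cost at most $(1+4\delta)W$.

*Counting.* There are at most $(1+2\delta)\Lambda/(\delta s)$ special twigs and bundles of length at least $\delta s$. The last bundles, the access points and the further groups each contribute at most $N$ more groups. Thus $G\le2\Lambda/(\delta s)+3N\le2W/(\delta s)$.

An edge lies in at most $K+2$ bundles and special twigs. The customers of a bundle below that edge form an interval in depth-first order. So at most two groups of the bundle have customers on both sides of the edge. This gives the last assertion. ∎

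#### 4.2.3 Rounding the loads

**Proof of Proposition 3:** A *portal* is a point of the zone whose distance from the top of the zone is a multiple of $\delta^2s$. A path going upward in the zone contains at most $H=\lfloor\Gamma/\delta^3\rfloor+1$ portals. Put $D=\lceil H\Gamma/\delta^2\rceil$.

*Step 1: representing plans by trees.* For a plan, let $x_0$ be the nearest portal at or above the top of its core. Build an auxiliary tree whose *nodes* are placed at points of the zone. It has a leaf node at the top of each group. It has one portal node at each portal on the paths from these tops to $x_0$, and the node at $x_0$ is its root.

The parent of a leaf node is the node at the nearest portal at or above it. The parent of a portal node is the node at the next portal above it. The path in $T$ from a node to its parent is its *link*.

Add the groups of a plan one at a time. The new links follow a part of the core not yet covered, and then continue for at most $\delta^2s$. Thus replacing all cores by links costs at most $G\delta^2s\le2\delta W$. There are at most $GH$ links.

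A node is *flagged* if the leaf whose group contains the access point is that node or one of its descendants. Below we sometimes create an *access leaf* at a portal $x$. This is a flagged leaf node at $x$ whose group is a single new access point. It costs $\rho(x)\le\Gamma s$.

*Step 2: bounding degrees.* While a node from Step 1 has more than $D$ children, move $D$ of its unflagged children to a new root at the same portal. Give that root an access leaf as a further child. No child is moved twice, so the cost is at most

$$\Gamma s\,GH/D\le2\delta W.$$

There are now at most $2GH$ links, and every node has at most $D+1$ children. Let $q(v)\le Q$ be the number of customers in the subtree of node $v$ at this moment. We keep these numbers and the flags fixed.

*Step 3: rounding by rank.* We assign an integer $z(v)\ge q(v)$ to every nonroot node $v$. For each portal $x$, treat the flagged and the unflagged nodes with a parent at $x$ as two separate classes. List a class as $v_1,\dots,v_k$ by nonincreasing $q$. If $k\le D$, put $z(v_j)=q(v_j)$.

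Otherwise put $h=\lceil k/D\rceil\le2k/D$. Divide the list into at most $D$ consecutive runs of $h$ nodes, the last possibly shorter. For $j>h$, let $z(v_j)$ be the largest value of $q$ in the run of $v_j$. Let $v_j$, together with its subtree, take the former place of $v_{j-h}$ as a child. Since $v_{j-h}$ is in the preceding run,

$$q(v_j)\le z(v_j)\le q(v_{j-h}).\tag{6}$$

Put each of $v_1,\dots,v_h$ under its own new root at $x$, and set its value $z$ to $Q$. If the class is unflagged, give each new root an access leaf. If it is flagged, fill the $h$ vacated places with access leaves. These new leaves have $z=0$.

Carry out the changes for all classes simultaneously. Every existing link remains the same path in $T$. Every existing node keeps its number of flagged children, so each resulting tree has exactly one access point. The new access leaves cost at most $\Gamma s\cdot4GH/D\le8\delta W$.

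By (6), the values $z$ of the children of an existing portal node $v$ sum to at most $q(v)$. At a new root they sum to at most $Q$. In particular, each tree has at most $Q$ customers. It also has at most $M=(D+2)^{H+1}$ nodes.

*Step 4: routes.* Discard the trees without customers. For each remaining tree, take the smallest subtree of $T$ containing its customers and the open facility nearest to its access point. This is a route. It is contained in the union of the links, the spans, and the path from the access point to that facility. The routes of the zone therefore cost at most

$$(1+4\delta+2\delta+2\delta+8\delta)W=(1+16\delta)W.$$

Summing over the zones and using Lemma 7 gives the required cost. Each route serves a customer, so there are at most $n$ routes.

*Step 5: labels.* Fix a route $r$ and its auxiliary tree. The *inflow* of a leaf node is the number of customers in its group. The inflow of a portal node is the sum of the values $z$ of its children. Place mass 1 at each customer of $r$. At each nonroot node $v$, place mass $z(v)$ minus its inflow. At the root, place mass $Q$ minus its inflow. These masses are nonnegative integers and sum to $Q$.

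On each edge $e$ of $T$, choose an interior point $x_e$, the same for all routes. Choose it to avoid all cut points, portals, node positions and exceptional points of Lemma 8. Let $y_r(e)$ be the mass of route $r$ below $x_e$. Then (1) and (2) hold with $U=Q$.

If the root of the auxiliary tree is below $x_e$, then $y_r(e)=Q$. Otherwise $y_r(e)$ is the sum of $z(v)$ over the nodes $v$ of that tree whose links pass through $x_e$, plus the number of customers below $x_e$ in those of its groups whose spans pass through $x_e$. By Lemma 8, the last term is nonzero for at most $2K+4$ routes.

The point $x_e$ belongs to a single zone, and all links through it end at the same portal. The nodes with a parent at that portal have at most $2D+2$ distinct values $z$: at most $D$ from each class, together with $0$ and $Q$. A route has at most $M$ links. Hence the number of distinct labels on $e$ is at most

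$$\kappa=(M+1)^{2D+2}+2K+5,$$

which depends only on $K$. ∎

## 5 Conclusions

On trees, the number of depots need not be bounded for capacitated routing to have approximation schemes, and the depots can be located at the same time. With one workload limit per route, the optimal cost can be reached in polynomial time after an arbitrarily small relaxation of that limit and of the facility capacities. The number of facilities and the fleet sizes remain exact, which yields a PTAS for min-max location/routing. For vertex customers under a cardinality constraint, with unlimited fleets and facility capacities, there is a PTAS with no relaxation. Strict limits on either fleets or facility capacities exclude such a PTAS, unless P = NP.

The exponents in our running times are large, particularly in Theorem 2, and we do not propose the algorithms for practical use. Three questions remain open. The first is whether Theorem 1 holds with separate limits on load and duration, since the proportional assignment in Lemma 4 uses a single measure of workload. The second is whether a strict cardinality constraint can be combined with slightly relaxed facility capacities in polynomial time. The third is whether the results extend to cacti, which are considered in [1] for the uncapacitated problem.

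## Appendix: Proof of Proposition 1

An instance of three-dimensional matching consists of three sets $X,Y,Z$ of size $q$ and a set of $\nu$ triples in $X\times Y\times Z$. By [17], there is a constant $\sigma>0$ for which it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\sigma)q$ disjoint triples. This holds when every element occurs in at least one and at most three triples, so that $\nu\le3q$.

We adapt the reduction to 4-partition in [7]. Create one vector for each triple. For an element occurring in $k$ triples, create one *primary* vector and $k-1$ *secondary* vectors, as in the table.

| Object | Vector | Secondary vector |
|---|---|---|
| $(x_i,y_j,z_k)$ | $(1,0,0,0,q-i,q-j,q-k,0)$ | none |
| $x_i$ | $(1,1,0,0,i,0,0,2)$ | $(1,1,0,0,i,0,0,0)$ |
| $y_j$ | $(1,0,1,0,0,j,0,0)$ | $(1,0,1,0,0,j,0,1)$ |
| $z_k$ | $(1,0,0,1,0,0,k,0)$ | $(1,0,0,1,0,0,k,1)$ |

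Read these $4\nu$ vectors as integers in base $4\nu q+1$, and let $Q$ be the integer with digits $(4,1,1,1,q,q,q,2)$. The integers are polynomially bounded and sum to $\nu Q$. No carry occurs in the sum of any subset. Thus a subset sums to $Q$ exactly when it consists of a triple and one vector for each of its three elements, with these three either all primary or all secondary.

Build a star with one leaf for each integer, and place that many customers at the leaf. Edges have cost 1. There is one facility at the center, with no set-up or route cost and with fleet size $\nu$, and $p=1$. Every feasible solution has $\nu$ routes, each serving exactly $Q$ customers.

If there are $q$ disjoint triples, group them with the primary vectors and group the other triples with the secondary vectors. This gives a solution of cost $4\nu$.

Conversely, consider a feasible solution of cost $4\nu+s$. A leaf served by $k\ge2$ routes contributes at least $k-1\ge k/2$ to $s$. Hence at least $\nu-2s$ routes serve only entire leaves. At most $\nu-q$ of these use secondary vectors, because $X$ has only $\nu-q$ secondary vectors. The others give at least $q-2s$ disjoint triples. If at most $(1-\sigma)q$ triples can be disjoint, then $s\ge\sigma q/2\ge\sigma\nu/6$. The cost is then at least $(1+\sigma/24)\,4\nu$, which excludes a PTAS unless P = NP.

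For the second assertion, place $p=\nu$ facilities at the center, each with an infinite fleet and capacity $Q$. Merging the routes of each facility does not increase the cost, and gives a solution of the instance above. Conversely, each of the $\nu$ routes above can be given its own facility. ∎
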